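\documentclass[pra,onecolumn,amsfonts,floatfix,nofootinbib]{revtex4}

\usepackage{amssymb,amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\proof}{\noindent {\em Proof. }}
\newcommand{\qed}{\hfill $\Box$ \vskip 2ex}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Ei}{\mathcal{E}}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Convergence Time of Dicke-Preparing Consensus Dynamics:\\ Matching Bounds on Trap-Free Qudit Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Pairwise maps that turn singlets into triplets drive a connected network of $m$ qubits to symmetric consensus and prepare Dicke states. When the pairs are selected at random, the known upper and lower bounds on the number of interactions needed differ by a factor of order $\log m$. Here the dynamics is extended to $d$-level systems, $2\le d\le m$. On every connected weighted network, it is shown to reach infidelity $\eps$ from any initial state within $O(t_c+\lambda^{-1}\log m+\mu^{-1}\log(d/\eps))$ interactions, where $t_c$, $\lambda$ and $\mu$ are the coalescence time, spectral gap and meeting rate of random walks on the network. A lower bound that matches up to a universal constant is proved for networks with $m\ge3$ that are vertex-transitive or trap-free. Under uniform selection of the pairs, the trap-free networks include all connected regular graphs and all connected graphs with at most $m^{3/2}$ edges. In particular, $\Theta(m^2\log(d/\eps))$ interactions are necessary and sufficient on complete graphs, regular expanders and three-dimensional tori.
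\end{abstract}
\maketitle

\section{Introduction}

Invariance under permutations is the natural quantum counterpart of agreement in a network. Gossip-type algorithms reach it through random swaps \cite{gossip}, but they are unital and cannot purify the state. Ticozzi \cite{ticozzi} replaced the swap by a two-qubit map that turns the singlet into a triplet. The main theorem of \cite{ticozzi} states that, on a connected network, these maps drive every state into the span of the Dicke states while conserving the excitation number. That theorem is proved for qubits and gives no convergence time.

The same mechanism has been studied as a model of dissipative condensation and of measurement-based cooling. Caspar {\em et al.} \cite{caspar} found closed equations for its two-point functions and obtained the scaling of their decay rate on lattices numerically. Feldmeier {\em et al.} \cite{feldmeier} analyzed the single-excitation sector and proposed a scaling picture for the others. The strongest rigorous results known to us are those of D\"orstel {\em et al.} \cite{ffc1,ffc2}, who showed that singlet projectors evolve like two random walkers killed upon meeting. If $\mu$ is the decay rate of this pair, their results place the worst-case time $T$ to reach infidelity $\eps$, for $m$ qubits in continuous time, in the range
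\begin{equation}\label{eq:known}
\mu^{-1}\log(1/\eps)\le T\le \mu^{-1}\log(m/\eps).
\end{equation}
The factor $m$ inside the logarithm arises because the total singlet weight determines the infidelity only up to a factor of order $m$. At fixed accuracy, the order of $T$ is thus left open, even on the complete graph.

In this paper the dynamics is extended to subsystems of dimension $d\le m$, and the number of interactions needed is shown to be at most a universal constant times
\begin{equation}\label{eq:Theta}
\Theta_d(\eps):=t_c+\frac{\log m}{\lambda}+\frac{\log(d/\eps)}{\mu}
\end{equation}
on every connected weighted network. Here $t_c$ is the coalescence time and $\lambda$ the spectral gap of the associated random walk. A matching lower bound is proved when the network is vertex-transitive, or when no small set of nodes is almost isolated (Definition \ref{def:trap}). For qubits at fixed accuracy, this shows that the upper estimate in \eqref{eq:known} has the right order on a ring, and is too large by a factor $\log m$ on tori of dimension two or more, hypercubes, expanders and complete graphs. On the latter networks, the cost of using $d$ levels is a factor of order exactly $\log d$.

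The proof has two steps. First, the dual dynamics is identified with a random sorting network. In the terminology of Temme and Wocjan \cite{temme}, the map is a quantized grand coupling, and the coupling is the one that Wilson \cite{wilson} used on the path. The convergence bound of \cite{temme} carries a prefactor that is exponentially large in $m$ here, and Lemma \ref{lem:dual} replaces it by a constant. Second, the differences between two coupled configurations form a balanced two-species annihilating system. Related systems of independent walkers have been analyzed on complete graphs, stars and expanders \cite{cristali,haslegrave}. Here the extinction time is compared with $t_c$ on an arbitrary network. The comparison proceeds through stages of decreasing particle number, as is customary for coalescing walks \cite{oliveira,kanade}. It uses a spectral estimate of Alon \cite{alon}, which builds on \cite{hks}, and a planting argument adapted from \cite{mossel}.

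Section \ref{sec:background} recalls the qubit dynamics and defines the random-walk parameters. Section \ref{sec:results} introduces the $d$-level maps, and states and proves the main theorem. Section \ref{sec:examples} evaluates the bounds on standard networks. Three probabilistic lemmas are proved in the appendices.

\section{Background}\label{sec:background}

\subsection{Consensus and Dicke States}

The subsystems are labeled by $V=\{1,\ldots,m\}$, with $m\ge3$, and each has dimension $d\ge2$. The standard basis vectors $\ket{x}$ are indexed by {\em configurations} $x\in\{0,\ldots,d-1\}^V$. A {\em sector} $\Omega$ is the set of all rearrangements of one configuration. The Dicke states and the projector onto the symmetric subspace are
\[
\ket{D_\Omega}=|\Omega|^{-1/2}\sum_{x\in\Omega}\ket{x},\qquad \Pi=\sum_\Omega\ket{D_\Omega}\bra{D_\Omega}.
\]
The {\em infidelity} of a state $\rho$ is $1-\trace(\Pi\rho)$. A state with zero infidelity is permutation invariant, that is, in symmetric state consensus \cite{gossip}. If $\rho$ is supported on a single sector, its infidelity is $1-\bra{D_\Omega}\rho\ket{D_\Omega}$.

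\subsection{Dicke-Preparing Dynamics for Qubits}

A {\em network} is a connected graph on $V$ with edge weights $q_e>0$ that sum to one. Set $q_{ij}=0$ when $\{i,j\}$ is not an edge. For a pair $e=\{i,j\}$, let $U_e$ be the swap and $P_e^\pm=(I\pm U_e)/2$. For $d=2$, let $\ket{\psi^\pm}=(\ket{01}\pm\ket{10})/\sqrt2$ on the pair $e$. The map of \cite{ticozzi} has the two Kraus operators
\begin{equation}\label{eq:qubit}
P_e^+\qquad\text{and}\qquad \ket{\psi^+}\bra{\psi^-}.
\end{equation}
One edge acts at each step. Under {\em random selection}, the edges are drawn independently with probabilities $q_e$.

\subsection{Random Walks on the Network}

A {\em walker} is the continuous-time random walk that crosses each incident edge $e$ at rate $q_e/2$. Its stationary law is uniform and its generator is $-\Delta$, where $\Delta f(i)=\frac12\sum_jq_{ij}(f(i)-f(j))$. Three parameters will be used:
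\begin{itemize}
\item The {\em spectral gap} $\lambda$ is the least nonzero eigenvalue of $\Delta$.
\item The {\em meeting rate} $\mu$ is the least eigenvalue of $\Delta_2$, the compression of $\Delta\otimes I+I\otimes\Delta$ to the functions on $V^2$ that vanish on the diagonal. The operator $-\Delta_2$ generates two independent walkers killed when they coincide.
\item The {\em coalescence time} is $t_c=\Ex\tau_c$. Here one walker starts at each node, walkers move independently and merge when they coincide, and $\tau_c$ is the first time at which only one is left.
\end{itemize}
The test functions $\varphi(i)-\varphi(j)$, with $\Delta\varphi=\lambda\varphi$, and ${\bf 1}_{i\ne j}$ give
\begin{equation}\label{eq:mu}
\mu\le\lambda,\qquad \mu\le\frac{2}{m(m-1)}.
\end{equation}
The second inequality is the speed limit of \cite{ffc2}. At time $t_0=\lambda^{-1}\log m$, all transition probabilities of a walker are at most $1/m+e^{-\lambda t_0}=2/m$. Hence two independent walkers with arbitrary starting points satisfy
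\begin{equation}\label{eq:meet}
\Prob[\text{no coincidence up to time }t_0+t]\le4e^{-\mu t}.
\end{equation}

\begin{defin}\label{def:trap}
A network is {\em trap-free} if, for every $A\subset V$ with $1\le|A|\le\sqrt m$, the edges leaving $A$ have total weight at least $m^{-3/2}$. It is {\em transitive} if the weights are invariant under a transitive group of permutations of $V$.
\end{defin}

With uniform weights, every connected graph with at most $m^{3/2}$ edges is trap-free. So is every connected $r$-regular graph, since at least $r/|A|$ edges leave $A$ and each has weight $2/(mr)$.

Below, $C$, $c$ and the constants implicit in $O(\cdot)$ are positive and universal, and may change from line to line.

\section{New Results}\label{sec:results}

\subsection{Symmetrizing Dynamics for Qudits}

For $e=\{i,j\}$ with $i<j$, let $W_e$ be the diagonal unitary that multiplies $\ket{x}$ by $-1$ if $x_i>x_j$, and by $1$ otherwise. Define
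\begin{equation}\label{eq:map}
\Ei_e(\rho)=P_e^+\rho P_e^++W_eP_e^-\rho P_e^-W_e.
\end{equation}
This is a two-outcome measurement of the swap, followed by $W_e$ on the antisymmetric outcome. It reduces to \eqref{eq:qubit} for $d=2$. It preserves the span of each sector, and hence the expectation of $\sum_i\sigma^{(i)}$ for every diagonal one-site observable $\sigma$.

Random selection gives the averaged map $\bar\Ei=\sum_eq_e\Ei_e$. The worst-case expected infidelity after $n$ interactions, and the corresponding convergence time, are
\[
\delta_n=\max_\rho\big[1-\trace(\Pi\,\bar\Ei^n(\rho))\big],\qquad T_d(\eps)=\min\{n:\delta_n\le\eps\}.
\]

\begin{thm}\label{thm:main}
Let $m\ge3$, $2\le d\le m$ and $0<\eps\le1/2$, and let $\Theta_d(\eps)$ be as in \eqref{eq:Theta}. The maps \eqref{eq:map} have the following properties.
\newline (a) {\em Deterministic selection.} If the edges that are selected infinitely often form a connected graph on $V$, the infidelity tends to zero, uniformly in the initial state.
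\newline (b) {\em Random selection, any network.}
\[
c\left(t_c+\frac{\log(1/\eps)}{\mu}\right)\le T_d(\eps)\le C\,\Theta_d(\eps).
\]
(c) {\em Random selection, trap-free or transitive network.}
\[
c\,\Theta_d(\eps)\le T_d(\eps)\le C\,\Theta_d(\eps).
\]
\end{thm}

In particular, any Dicke state $\ket{D_\Omega}$ is prepared with fidelity at least $1-\eps$ by starting from a product state $\ket{x}$, $x\in\Omega$, and applying $O(\Theta_d(\eps))$ random interactions. The restriction $d\le m$ loses nothing. A sector uses at most $m$ levels and \eqref{eq:map} depends only on their order, so $T_d=T_m$ for $d>m$. For the same reason $T_d\ge T_2$.

The rest of this section proves Theorem \ref{thm:main}.

\subsection{Preliminary Observations}

It is convenient to let each edge {\em ring} at the times of an independent Poisson process of rate $q_e$. Let $\delta(t)$ be the worst-case infidelity of the resulting map $e^{t(\bar\Ei-{\rm id})}$.

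\begin{lemma}\label{lem:poisson}
With $T=T_d(1/2)$, one has $\delta_n\le2\delta(n/2)$ and $\delta(t)\le2e^{-t/(2T)}$.
\end{lemma}
\proof
Let $Q_n=(\bar\Ei^\dag)^n(I-\Pi)$. Then $\delta_n=\|Q_n\|$ and $\delta(t)=\|\Ex Q_{\xi}\|$, where $\xi$ is Poisson with mean $t$. The two Kraus operators act on the symmetric subspace as $I$ and $0$. Hence $Q_n\Pi=0$ and $0\le Q_n\le\delta_n(I-\Pi)$. It follows that $Q_{n+1}\le Q_n$ and $\delta_{n+n'}\le\delta_n\delta_{n'}$.

For $t=n/2$, Markov's inequality gives $\Prob[\xi\le n]\ge1/2$, so $\Ex Q_\xi\ge Q_n/2$. For the second claim, $\delta_n\le2\cdot2^{-n/T}$ yields $\delta(t)\le2\exp[-t(1-2^{-1/T})]\le2e^{-t/(2T)}$.
\qed

A {\em random comparator} on $e$ sorts the two entries of a configuration on $e$, in increasing or decreasing order according to a fair coin. Configurations are {\em coupled} if they are driven by the same rings and coins. Each of them is a Markov chain on its sector with a symmetric kernel $p_t$, since a ring swaps two unequal entries with probability $1/2$. Let $\beta(t)$ be the maximum of $\Prob[X_t\ne Y_t]$ over all coupled pairs that start in a common sector.

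\begin{lemma}\label{lem:dual}
One has $\delta(2t)\le4\beta(t)$. Moreover, $\delta(t)\ge\Prob[X_t\ne Y_t]$ whenever $X_0$ and $Y_0$ are independent and uniform on a sector.
\end{lemma}
\proof
The operators $M_\pm=(P_e^+\pm W_eP_e^-)/\sqrt2$ are another Kraus pair for $\Ei_e$. Since $P_e^++P_e^-=I$ and $P_e^+-P_e^-=U_e$, the operator $\sqrt2M_+^\dag$ sorts each basis vector in increasing order on $e$, and $\sqrt2M_-^\dag$ sorts it in decreasing order. Therefore
\begin{equation}\label{eq:dual}
\Ei_e^\dag(\ket{x}\bra{y})=\Ex\,\ket{x'}\bra{y'},
\end{equation}
where $x',y'$ are the images of $x,y$ under one random comparator on $e$.

Let $X_0,Y_0$ be independent and uniform on $\Omega$, so that $\ket{D_\Omega}\bra{D_\Omega}=|\Omega|\,\Ex\ket{X_0}\bra{Y_0}$. By \eqref{eq:dual}, the dual evolution of $\Pi$ is block diagonal, and its block on $\Omega$ is
\[
F_t(x,y)=|\Omega|\,\Prob[X_t=x,Y_t=y]=\Prob[Y_t=y\,|\,X_t=x].
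\]
Thus $\delta(t)=\max_\Omega\|I-F_t\|$. Also $\trace(I-F_t)=|\Omega|\,\Prob[X_t\ne Y_t]$, which proves the second claim.

The matrix $F_{2t}$ is symmetric and stochastic. Bounding the norm by the largest absolute row sum gives $\|I-F_{2t}\|\le2\max_x(1-F_{2t}(x,x))$. Coupled configurations stay equal once they agree, so
\[
1-F_{2t}(x,x)\le\sum_z(1-F_t(z,z))\,p_t(z,x).
\]
The function $1-F_t(z,z)$ takes values in $[0,1]$ and has uniform average at most $\beta(t)$. By the coupling inequality, $p_t(\cdot,x)=p_t(x,\cdot)$ is within $\beta(t)$ of the uniform law in total variation. The right-hand side is therefore at most $2\beta(t)$.
\qed

Comparators commute with every nondecreasing relabeling of the levels. In particular, as in \cite{wilson}, two configurations agree if and only if their $d-1$ binary thresholds $({\bf 1}[x_i\ge a])_{i\in V}$ agree, and the thresholds are themselves coupled configurations.

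For two binary configurations $X,Y$ in one sector, give node $i$ the charge $X(i)-Y(i)$. Let $N_t$ be the number of positive charges, which equals the number of negative ones. A random comparator on $e$ acts on the charges as follows: a single charge on $e$ moves to a uniformly chosen endpoint, two equal charges stay, and two opposite charges disappear.

The same law can be produced by {\em stirring}. Place one labeled particle on each node and, at each ring, swap the two particles on the edge with probability $1/2$. These two particles are said to {\em meet}, whether or not they are swapped. Charges are carried by particles, and two opposite charges are erased when their carriers meet. The particles themselves are never removed.

Finally, a pair with $N_0=n$ can be joined by a chain of $\lceil n/g\rceil$ pairs, each with at most $g$ positive charges. Coupling the whole chain and using the triangle inequality for the Hamming distance gives
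\begin{equation}\label{eq:subadd}
\Ex N_t\le\lceil n/g\rceil\,G_g(t),\qquad G_g(t):=\max_{N_0\le g}\Ex N_t.
\end{equation}
These observations also hold for any fixed sequence of edges.

\medskip
\noindent{\em Proof of Theorem \ref{thm:main}(a).}
The dual of the first $n$ maps applies the comparators in reverse order. Let $F$ be the resulting block of Lemma \ref{lem:dual}. Since $I-F\ge0$, its norm is at most its trace $|\Omega|\,\Prob[X\ne Y]$. By thresholding and \eqref{eq:subadd} with $g=1$, it suffices to show that the probability that two stirring particles do not meet tends to zero.

One step of such a pair, killed upon meeting, acts on functions of ordered pairs of distinct nodes. It sets the values at the two orderings of $e$ to zero and averages the other values over the transposition $e$. This is an orthogonal projection. A function fixed by the projections of a connected spanning set of edges is constant and has a zero, so it vanishes. In finite dimension, an infinite product of finitely many orthogonal projections, each occurring infinitely often, converges to the projection onto the intersection of their ranges \cite{amemiya}. Thus the products considered here, and their adjoints, tend to zero.
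\qed

\subsection{Upper Bound on the Convergence Time}

The aim is to show that only $O(1)$ charges are left, on average, after time $O(t_c+\lambda^{-1}\log m)$. Waiting for complete mixing whenever the number of charges has halved would lose a logarithm. The following weaker form of uniformity can be restored in time $O(1/\lambda)$.

Let $V_k$ be the set of $k$-tuples of distinct nodes, with the uniform probability and the associated $L^2$ norm. For a function $f$ on $V_k$ and $R\subseteq\{1,\ldots,k\}$, let $f_R$ be its conditional expectation given the coordinates in $R$.

\begin{defin}
Let $K\ge1$. A sub-probability law on $V_k$ with density $f$ is {\em $K$-spread} if $\|f_R\|\le K^{|R|}$ for all $R$.
\end{defin}

The uniform law is $1$-spread and a point mass is $\sqrt m$-spread. Restricting a law to an event preserves the property.

\begin{lemma}\label{lem:spread}
Suppose that the positions of $k\le\sqrt m/2$ stirring particles have a $K$-spread law.
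\newline (i) An event concerning their future motion and meetings, which has probability $p$ from the uniform law, has probability at most $K^k\sqrt p$.
\newline (ii) Suppose that the particles form one or two classes of size $n$. Keep $n'\ge n/2$ particles of each class, chosen by any rule, and list them in uniformly random order within each class. Their law is $2eK$-spread.
\newline (iii) After time $t$, the law of the $k$ particles is $K'$-spread, with
\[
K'=\min\big\{K,\,(1+2K^2e^{-2c_0\lambda t})^{1/2}\big\}
\]
and $c_0>0$ universal.
\end{lemma}

The proof is in Appendix \ref{app:spread}. Next, take $n$ independent stationary walkers, and join two of them if they coincide at some time in $[0,t]$. Let $\nu_n(t)$ be the size of a maximum matching in this graph. Fix $L=2^{96}$; no attempt is made to optimize constants. The next lemma is proved in Appendix \ref{app:plant}.

\begin{lemma}\label{lem:plant}
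If $\Ex\nu_{Ln}(t)<n/16$, then $\Prob[\nu_n(t)\ge n/4]<1000^{-n}$.
\end{lemma}

Matchings are related to stirring through a {\em pairing procedure} on $n$ selected particles: whenever two unpaired ones meet, they are paired and ignored from then on. Two particles at the ends of $e$ meet at rate $q_e$. This is also the rate at which one of two independent walkers at these nodes jumps onto the other. All other moves have rate $q_e/2$ in both systems. So, from distinct starting nodes, the procedure has the same law for stirring particles as for independent walkers.

For walkers, the procedure produces a maximal matching, whose size lies between $\nu_n/2$ and $\nu_n$. If $n\le\sqrt m/2$, stationary walkers start at distinct nodes with probability at least $1/2$. Tail bounds for $\nu_n$ therefore transfer to the pairing of uniformly placed stirring particles at the cost of a factor $2$ in probability.

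Assume for now that $m\ge16$, and set
\[
\alpha=\frac1{32L},\qquad J=\lfloor\log_2(\sqrt m/2)\rfloor,\qquad
\theta_j=\min\{t\ge0:\Ex\nu_{2^j}(t)\ge\alpha2^j\}.
\]
The expectation is continuous in $t$, so equality holds at $\theta_j$ if $\theta_j>0$. The sequence $\theta_j$ is nonincreasing because $\Ex\nu_{2n}\ge2\Ex\nu_n$. Markov's inequality gives $\theta_1\le2t_c$.

\begin{prop}\label{prop:theta}
$\sum_{j=1}^J\theta_j\le C(t_c+\lambda^{-1}\log m)$.
\end{prop}
\proof
By Lemma \ref{lem:spread}(iii), there is $s=O(1/\lambda)$, $s>0$, such that an $11$-spread law is $2$-spread after any time $t\ge s$. The terms with $\theta_j<s$ contribute $O(\lambda^{-1}\log m)$, and those with $j\le97$ contribute $O(t_c)$. The remaining indices form an interval $98\le j\le J'$, which may be assumed nonempty.

Realize the coalescing walks inside the stirring as follows. All $m$ particles are initially alive. When two live particles meet, one of them dies, and it is chosen before the swap coin is tossed. The survivor then lands on a uniformly chosen endpoint. Hence, whatever the rule of choice, the set of live positions evolves as the set of coalescing walkers.

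Some live particles will be marked. When a marked particle meets an unmarked live one, the unmarked one dies. When two marked particles meet, both lose their marks and one dies. The marks thus follow the pairing procedure.

Run stages $j=J',J'-1,\ldots,98$. Stage $j$ starts with $n=2^j/L$ marked particles and lasts for time $\theta_j$. It {\em fails} if at least $n/4$ pairs lose their marks. Otherwise more than $n/2$ marks remain, and exactly $n/2$ are kept for the next stage. The first marks are placed uniformly at random.

We claim that, restricted to the event that no earlier stage has failed, the law of the marked particles is $11$-spread at the start of each stage. This holds at the first stage. If it holds at stage $j$, the same $n$ particles have a $2$-spread law at the end of the stage, because $\theta_j\ge s$. By Lemma \ref{lem:spread}(ii), the law of those that are kept is $4e$-spread, and $4e<11$.

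Since $\Ex\nu_{Ln}(\theta_j)=n/32$, Lemmas \ref{lem:plant} and \ref{lem:spread}(i) bound the probability that the first failure occurs at stage $j$ by
\[
11^n\,(2\cdot1000^{-n})^{1/2}\le2\,(0.35)^n.
\]
The sum over $n=4,8,16,\ldots$ is less than $1/2$. If no stage fails, at least two particles are alive at the end. Hence $t_c\ge\frac12\sum_{j=98}^{J'}\theta_j$.
\qed

\begin{prop}\label{prop:extinct}
On every network there is $t_*\le C(t_c+\lambda^{-1}\log m)$ such that every pair of binary configurations in a common sector satisfies $\Ex N_{t_*+t}\le Ce^{-\mu t}$ for all $t\ge0$.
\end{prop}
\proof
Suppose first that $m\ge16$, and let $g=\lfloor\sqrt m/4\rfloor$.

{\em One stage from the uniform law.} Let $8\le n\le g$, and choose $j\le J$ with $n<2^j\le2n$. Place uniformly $2n$ particles, divided into a positive and a negative class of size $n$. One has $\Ex\nu_{2n}(\theta_j)\ge\alpha n$, and changing one trajectory changes $\nu_{2n}$ by at most one. The bounded differences inequality \cite{mcdiarmid} gives
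\[
\Prob[\nu_{2n}(\theta_j)\le\alpha n/2]\le e^{-\gamma n},\qquad\gamma=\alpha^2/4.
\]
Thus, except with probability $2e^{-\gamma n}$, the pairing procedure forms at least $r=\lceil\alpha n/4\rceil$ pairs by time $\theta_j$.

The procedure ignores the classes, which may therefore be assigned afterwards by an independent uniform bisection. Reveal the classes of the first $r$ pairs, one pair at a time. Since $2r\le n/2$, each pair joins the two classes with conditional probability at least $1/3$. By Hoeffding's inequality, at least $r/6$ pairs do so, except with probability $e^{-r/18}\le e^{-\gamma n}$.

Put $b=\alpha/48$, and call the stage {\em successful} if at least $2bn$ disjoint pairs of particles from opposite classes meet during it. From the uniform law, the stage fails with probability at most $3e^{-\gamma n}$. From a $K_0$-spread law, where $K_0=e^{\gamma/8}$, Lemma \ref{lem:spread}(i) bounds the failure probability by $2e^{-\gamma n/4}$.

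{\em Iteration.} Suppose that $N_0\le g$. We track a positive and a negative class of $n$ particles each, which contain all carriers of the corresponding charge and are filled up with uncharged particles. Initially $n=g$. After waiting for time $O(\lambda^{-1}\log m)$, their law is $K_0$-spread by Lemma \ref{lem:spread}(iii).

Now run a stage. Two particles of opposite classes that have met cannot both still be charged. After a successful stage, therefore, at most $2n-2bn$ charges remain, that is, at most $n'=\lfloor(1-b)n\rfloor$ of each sign. Keep $n'\ge n/2$ particles in each class, including all the charged ones. On the event that no stage has failed, their law is $2eK_0$-spread by Lemma \ref{lem:spread}(ii). After a further time $O(1/\lambda)$ it is $K_0$-spread again. Repeat until $n<8$.

There are $O(\log m)$ stages, and each index $j$ is used $O(1)$ times. By Proposition \ref{prop:theta}, the total duration is a deterministic time $t_1\le C(t_c+\lambda^{-1}\log m)$. If the first failure occurs at class size $n$, then $N_{t_1}\le n$. Consequently
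\[
G_g(t_1)\le8+\sum_{n\ge8}2ne^{-\gamma n/4}=:C_1.
\]

{\em Arbitrary initial pairs.} By \eqref{eq:subadd} and the Markov property, $\Ex N_{u+t_1}\le C_1(1+\Ex N_u/g)$ for all $u\ge0$. Since $N_0\le m\le64g^2$, two applications give $\Ex N_{2t_1}\le C$. For $m<16$ this holds trivially with $t_1=0$.

Finally, \eqref{eq:meet} gives $G_1(t_0+t)\le4e^{-\mu t}$. Applying \eqref{eq:subadd} with group size one from time $2t_1$ proves the claim, with $t_*=2t_1+t_0$.
\qed

\noindent{\em Proof of the upper bounds in Theorem \ref{thm:main}.}
A union bound over the thresholds gives $\beta(t_*+t)\le Cde^{-\mu t}$. By Lemmas \ref{lem:poisson} and \ref{lem:dual},
\[
\delta_n\le2\delta(n/2)\le8\beta(n/4)\le Cd\,e^{-\mu(n/4-t_*)}\qquad(n\ge4t_*).
\]
Hence $T_d(\eps)\le C\,\Theta_d(\eps)$.
\qed

\subsection{Lower Bounds on the Convergence Time}

By Lemma \ref{lem:poisson}, if $\delta(t)$ is at least a positive universal constant, then $T_d(\eps)\ge T_d(1/2)\ge ct$. This is used repeatedly below. The following variance bound is proved in Appendix \ref{app:var}.

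\begin{lemma}\label{lem:var}
Start the stirring from fixed positions, and take disjoint groups of particles. Let $Z_a$ be a bounded function of the trajectories and mutual meetings of the particles of group $a$ up to time $t$. Then $\Var(\sum_aZ_a)\le2\sum_a\Var Z_a$.
\end{lemma}

\noindent{\em Proof of the lower bounds in Theorem \ref{thm:main}.}
The four terms are treated separately. Since $T_d\ge T_2$, one may take $d=2$ for the first three. For qubits, $\bra{\psi^\pm}O^{(i)}\ket{\psi^\pm}=\frac12\trace\,O$ for every one-site operator $O$. Hence
\begin{equation}\label{eq:onesite}
\Ei_e^\dag(O^{(i)})=P_e^+O^{(i)}P_e^++P_e^-O^{(i)}P_e^-=\tfrac12\big(O^{(i)}+O^{(j)}\big),\qquad e=\{i,j\}.
\end{equation}

{\em 1. The term $\mu^{-1}\log(1/\eps)$, on any network.} This step is the pair closure of \cite{ffc1,ffc2}. Let $h\ge0$ be an eigenfunction of $\Delta_2$ with eigenvalue $\mu$, and let $H=\sum_{i\ne j}h(i,j)P^-_{ij}$. By \eqref{eq:onesite} and $\Ei_e^\dag(P_e^-)=0$, one has $\bar\Ei^\dag(H)=(1-\mu)H$. Since $0\le H\le\|H\|(I-\Pi)$ and $H\ne0$, it follows that $\delta_n\ge(1-\mu)^n$. As $\mu\le1/3$, this gives $T_d(\eps)\ge(2\mu)^{-1}\log(1/\eps)$. Together with \eqref{eq:mu},
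\begin{equation}\label{eq:basic}
T_d(\eps)\ge c\max\{\mu^{-1},\lambda^{-1},m^2\}.
\end{equation}

{\em 2. The term $t_c$, on any network.} For $A\subseteq V$, let $\Pi_A$ be the projector onto the vectors that are symmetric in the qubits of $A$. Let $e=\{i,j\}$ intersect $A$, and put $B=A\setminus e$. We claim that
\begin{equation}\label{eq:coal}
\Ei_e^\dag(\Pi_A)\le\Gamma:=\tfrac12\big(\Pi_{B\cup\{i\}}+\Pi_{B\cup\{j\}}\big).
\end{equation}
If only one endpoint of $e$ is in $A$, equality holds by \eqref{eq:onesite}. Otherwise let $n=|A|$, and note that
\[
\Ei_e^\dag(\Pi_A)=\Pi_A+P_e^-\otimes\bra{\psi^+}\Pi_A\ket{\psi^+}.
\]
The operator $\Gamma$ commutes with $U_e$ and satisfies $P_e^+\Gamma P_e^+\ge\Pi_A$. It remains to compare the singlet blocks. Contracting the $n$-qubit Dicke state with $k$ excitations against $\ket{\psi^+}$ gives the Dicke state of $B$ with $k-1$ excitations, with squared coefficient $2k(n-k)/(n(n-1))$. Therefore
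\[
\bra{\psi^+}\Pi_A\ket{\psi^+}\le\frac{n}{2(n-1)}\,\Pi_B=\tfrac12\trace_i\,\Pi_{B\cup\{i\}}=\bra{\psi^-}\Gamma\ket{\psi^-}.
\]
The middle equality follows from Schur's lemma, as the two symmetric subspaces have dimensions $n$ and $n-1$. This proves \eqref{eq:coal}.

Replacing $A$ by $B\cup\{i\}$ or $B\cup\{j\}$ with equal probabilities, at rate $q_e$, is exactly the evolution of the set $A_t$ of coalescing walkers. Iterating \eqref{eq:coal}, the dual evolution of $\Pi=\Pi_V$ is at most $\Ex\,\Pi_{A_t}$. In the maximally mixed state, $\Pi_A$ has expectation $(|A|+1)2^{-|A|}$, which is at most $3/4$ for $|A|\ge2$. Hence
\[
\delta(t)\ge\tfrac14\,\Prob[\tau_c>t].
\]
Coalescence from a subset of $V$ is no slower than from $V$, so $\Prob[\tau_c>kt]\le\Prob[\tau_c>t]^k$. This forces $\Prob[\tau_c>t_c/2]\ge1/2$, and thus $\delta(t_c/2)\ge1/8$. Part (b) is proved.

{\em 3. The term $\lambda^{-1}\log m$, on trap-free or transitive networks.} By \eqref{eq:basic}, $m$ may be assumed large. Following the eigenfunction method of \cite{wilson}, take a real $\varphi$ with $\Delta\varphi=\lambda\varphi$ and $\sum_i\varphi(i)^2=1$, and let $\kappa=\sum_i|\varphi(i)|$. Start from $\ket{x}$, where $x$ is the indicator of $\{\varphi>0\}$. By \eqref{eq:dual} and the symmetry of $p_t$, a measurement in the standard basis at time $t$ has the law of the stirred configuration $X_t$.

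The statistic $\sum_i\varphi(i)X_t(i)$ has mean $e^{-\lambda t}\kappa/2$. By Lemma \ref{lem:var}, its variance is at most $2\sum_i(e^{-t\Delta}\varphi^2)(i)=2$. Letting $t\to\infty$ shows that, under the uniform law on the sector, it has mean zero and variance at most $2$. If $e^{-\lambda t}\kappa\ge16$, Chebyshev's inequality separates the two laws by $3/4$ in total variation. This distance is at most the trace distance from the Dicke state, which is at most $\sqrt{\delta(t)}$. Thus
\[
T_d(\eps)\ge c\,\lambda^{-1}\log(\kappa/16),
\]
and the claim follows if $\kappa\ge m^{1/24}$.

On a transitive network, project a standard Gaussian vector onto the $\lambda$-eigenspace, of dimension $D$ say. All coordinates have variance $D/m$. The expected $\ell^1$ norm is then $\sqrt{2mD/\pi}$, and the expected $\ell^2$ norm is at most $\sqrt D$. So $\varphi$ can be chosen with $\kappa\ge\sqrt{2m/\pi}$.

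On a trap-free network, suppose that $\kappa<m^{1/24}$. Let $M=\max|\varphi|\ge1/\kappa$. At most $2\kappa^2\le\sqrt m$ nodes have $|\varphi|>M/2$. Therefore $[M/2,M]$ contains an open interval of length at least $1/(4\kappa^3)$ in which $|\varphi|$ takes no value. Applying Definition \ref{def:trap} to the nodes above this interval gives
\[
\lambda=\frac12\sum_{\{i,j\}}q_{ij}(\varphi(i)-\varphi(j))^2\ge\frac{m^{-3/2}}{32\kappa^6}\ge\frac{m^{-7/4}}{32}.
\]
Then $\lambda^{-1}\log m\le Cm^2$, and the claim follows from \eqref{eq:basic}.

{\em 4. The term $\mu^{-1}\log d$, on trap-free or transitive networks.} If $\mu\ge\lambda/2$, this follows from step 3 and $d\le m$. If $d$ is bounded, it follows from \eqref{eq:basic}. So assume that $\mu<\lambda/2$ and $d\ge9$.

Normalize the eigenfunction $h$ of step 1 so that $\Ex h^2=1$ under the uniform law on $V^2$. The Poincar\'e inequality for two independent walkers gives $\Var\,h\le\mu/\lambda$, so $(\Ex h)^2\ge1/2$. By the spectral expansion of $e^{-t\Delta_2}$, two uniformly placed stirring particles fail to meet by time $t$ with probability $p\ge e^{-\mu t}/2$.

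Let $r=\lfloor(d-1)/2\rfloor$. Take the sector in which the levels $1,\ldots,2r$ occur once each and all other entries are $0$. Let $X_0$ be uniform on it, and obtain $X_0'$ by exchanging the levels $2a-1$ and $2a$ for every $a\le r$. Both configurations are uniform. Comparing each with an independent uniform configuration, Lemma \ref{lem:dual} gives $\Prob[X_t\ne X_t']\le2\delta(t)$.

The nonzero levels of $X_t$ move as stirring particles. Merging the levels $2a-1$ and $2a$ for every $a$ is a nondecreasing relabeling, so each pair occupies the same two nodes in $X_t$ and in $X_t'$. Its two members remain exchanged until they meet. Thus $X_t\ne X_t'$ whenever the number $Z$ of pairs that have not met is positive.

One has $\Ex Z=rp$. Let $\hat Z=\Ex[Z|X_0]$. The joint law of two initial pairs is at most $6$ times the product of their laws, so $\Ex\hat Z^2\le rp+6r^2p^2$. Lemma \ref{lem:var} gives $\Var(Z|X_0)\le2\hat Z$. Hence $\Ex Z^2\le3rp+6r^2p^2$. At $t=\mu^{-1}\log(r/2)$ one has $rp\ge1$, and therefore
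\[
2\delta(t)\ge\Prob[Z>0]\ge\frac{(\Ex Z)^2}{\Ex Z^2}\ge\frac19.
\]
This gives $T_d(\eps)\ge c\mu^{-1}\log d$ and completes the proof of part (c).
\qed

\section{Examples}\label{sec:examples}

Consider regular graphs with uniform weights. They are trap-free, and a walker jumps at total rate $1/m$. Let $t_{\rm hit}$ be its largest expected hitting time. One has $\mu^{-1}\le t_c$, since $\mu^{-1}$ is the mean meeting time from the law proportional to $h$, and $t_c\le Ct_{\rm hit}$ by \cite{oliveira}. Conversely, $\mu^{-1}$ is bounded below by \eqref{eq:mu} and by the mean meeting time of two stationary walkers. On a torus, the latter is half the mean hitting time of a node from the uniform law. The standard estimates of hitting and relaxation times \cite{aldousfill} then give the following orders of magnitude. The constants may depend on the dimension $D$ of the torus or on the expansion.

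\begin{center}
\begin{tabular}{l|c|c|c}
Network & $\ t_c$ and $\mu^{-1}\ $ & $\lambda^{-1}$ & $T_d(\eps)$\\ \hline
Ring & $m^3$ & $m^3$ & $m^3\log(m/\eps)$\\
Square torus & $m^2\log m$ & $m^2$ & $\ m^2\log m\,\log(d/\eps)$\\
Torus of dimension $D\ge3$ & $m^2$ & $\ m^{1+2/D}\ $ & $m^2\log(d/\eps)$\\
Hypercube & $m^2$ & $m\log m$ & $m^2\log(d/\eps)$\\
Complete graph, regular expander & $m^2$ & $m$ & $m^2\log(d/\eps)$
\end{tabular}
\end{center}

Three remarks follow.
\begin{itemize}
\item By \eqref{eq:mu}, \eqref{eq:meet} and a union bound, $\Theta_d(\eps)\le C\mu^{-1}\log(m/\eps)$ on every network. Up to a constant, the new upper bound is thus never worse than \eqref{eq:known}. For fixed $d$ and $\eps$, it is better by a factor $\log m$ in every row of the table except the first.
\item The ring and the square torus behave differently. On the square torus, $O(\mu^{-1})$ interactions suffice for fixed $d$ and $\eps$. On the ring, the additional logarithm is necessary.
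\item Some hypothesis is needed in Theorem \ref{thm:main}(c). Attach one node to a complete graph by an edge of weight $q_0$, and let $q_0\to0$ with $m$ fixed and $d=2$. Then $\lambda\le q_0$. Opposite charges in the complete graph annihilate on a time scale independent of $q_0$. This leaves at most one pair, with one charge on the extra node, and each ring of the weak edge releases that charge with probability at least $1/2$. Hence $\limsup_{q_0\to0}\beta(u/q_0)\le e^{-u/2}$. For small $q_0$ it follows that $T_2(1/2)\le C/q_0$, whereas $\Theta_2(1/2)\ge q_0^{-1}\log m$.
\end{itemize}

\section{Conclusions}

The convergence theorem of \cite{ticozzi} has been extended to subsystems of any finite dimension and made quantitative. Under random selection, the upper bound holds on every connected weighted network, and it is tight up to a universal constant on trap-free and transitive ones. Its three terms have distinct origins: $t_c$ comes from building symmetry across the whole network, $\lambda^{-1}\log m$ from equalizing the populations, and $\mu^{-1}\log(d/\eps)$ from removing the last pair of charges at each of the $d-1$ thresholds.

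The analysis concerns the worst initial state and does not identify leading constants. The order of the convergence time on networks that are neither trap-free nor transitive is not determined here, and neither is a rate for deterministic selection.

\appendix

\section{Spread Laws}\label{app:spread}

The proof of Lemma \ref{lem:spread} uses the following result, which is Theorem 1.7 of \cite{alon}.

\begin{thm}[Alon]\label{thm:alon}
There is a universal $c_0>0$ with the following property. Let $w_{ij}\ge0$ be edge weights on $m$ nodes whose graph Laplacian has spectral gap $\lambda$. Consider an irreducible representation of the symmetric group whose Young diagram has first row of length $m-\ell$, where $1\le\ell\le m/2$. In this representation, every eigenvalue of $\sum_{i<j}w_{ij}({\rm id}-(i\,j))$ is at least $c_0\ell\lambda$.
\end{thm}

For $w_{ij}=q_{ij}/2$, this operator is minus the generator of the stirring.

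\medskip
\noindent{\em Proof of Lemma \ref{lem:spread}.}
(i) Let $u(x)\in[0,1]$ be the probability of the event from the positions $x$. Then $\Ex[fu]\le\|f\|\,\|u\|\le K^k\sqrt p$.

(ii) Write $(n)_r=n(n-1)\cdots(n-r+1)$. Consider a set $R$ of new coordinates, of which $r_i$ belong to class $i$. Given the choice of kept particles, any specified list of old particles fills these coordinates with probability at most $\prod_i1/(n')_{r_i}$. There are $\prod_i(n)_{r_i}$ such lists. By the triangle inequality, the new marginal density has norm at most $K^{|R|}\prod_i(n)_{r_i}/(n')_{r_i}$. Since $(n')_r\ge(n'!)^{r/n'}\ge(n'/e)^r$, this is at most $(2eK)^{|R|}$.

(iii) Let $\mathcal{P}_t$ be the stirring semigroup. It is self-adjoint and contractive, and $(\mathcal{P}_tf)_R=\mathcal{P}_tf_R$. In particular, the law stays $K$-spread. Since each marginal is itself $K$-spread, it suffices to prove
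\begin{equation}\label{eq:goal}
\|\mathcal{P}_tf\|^2\le(1+2K^2e^{-2c_0\lambda t})^k.
\end{equation}

Let $\mathcal{H}_R$ be the space of functions of the coordinates in $R$ that are orthogonal to all functions of proper subsets of $R$. These spaces are invariant under permutations of $V$, and together they span $L^2(V_k)$. We claim that, for $|R|=\ell$, every irreducible component of $\mathcal{H}_R$ has first row of length exactly $m-\ell$.

By the branching rule, every component of $L^2(V_\ell)$ has first row of length at least $m-\ell$. A component with a longer first row contains a nonzero vector that is invariant under all permutations fixing some $\ell-1$ given nodes. Such a function depends only on which coordinates occupy which of these nodes. It is therefore a sum of functions of at most $\ell-1$ coordinates, and cannot lie in $\mathcal{H}_R$. This proves the claim.

It follows that the spaces $\mathcal{G}_\ell=\sum_{|R|=\ell}\mathcal{H}_R$ are mutually orthogonal. By Theorem \ref{thm:alon}, $\mathcal{P}_t$ has norm at most $e^{-c_0\ell\lambda t}$ on $\mathcal{G}_\ell$.

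Next, for $v=\sum_{|R|=\ell}v^R$ with $v^R\in\mathcal{H}_R$, we show that
\begin{equation}\label{eq:frame}
\sum_R\|v^R\|^2\le2\|v\|^2.
\end{equation}
Extend each $v^R$ to $V^k$ as a function of the coordinates in $R$, equal to zero when two of these coincide. The extension has mean zero in each coordinate of $R$. Hence the extensions are orthogonal under the uniform law on $V^k$. Their sum $\tilde v$ satisfies $\Ex\tilde v^2=\pi_\ell\sum_R\|v^R\|^2$, where $\pi_\ell=(m)_\ell/m^\ell$.

On the event $x_a=x_b$, the terms with $a,b\in R$ vanish. The other terms form three partial sums, according to $R\cap\{a,b\}$, and each partial sum is independent of that event. Therefore $\Ex[\tilde v^2;x_a=x_b]\le3\,\Ex\tilde v^2/m$. There are fewer than $k^2/2\le m/8$ pairs $\{a,b\}$, so
\[
\pi_k\|v\|^2=\Ex[\tilde v^2;x\in V_k]\ge\tfrac12\Ex\tilde v^2.
\]
Since $\pi_k\le\pi_\ell$, this proves \eqref{eq:frame}.

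Now let $v$ be the projection of $f$ onto $\mathcal{G}_\ell$. Then $\|v\|^2=\sum_R\langle f_R,v^R\rangle$. The Cauchy--Schwarz inequality and \eqref{eq:frame} give $\|v\|^2\le2\binom k\ell K^{2\ell}$. The projection onto the constants has norm at most one. Hence
\[
\|\mathcal{P}_tf\|^2\le1+2\sum_{\ell=1}^k\binom k\ell K^{2\ell}e^{-2c_0\ell\lambda t},
\]
which implies \eqref{eq:goal}.
\qed

\section{Planting Lemma}\label{app:plant}

The argument below adapts the planting proof of the spread lemma given in \cite{mossel}.

\medskip
\noindent{\em Proof of Lemma \ref{lem:plant}.}
Call an $n$-tuple of trajectories {\em good} if its coincidence graph has a matching of size at least $n/4$. Suppose that $n$ independent stationary walkers are good with probability $p\ge1000^{-n}$.

Consider an $n\times L$ array of trajectories. A {\em transversal} selects one entry from each row. Choose a transversal $\sigma$ uniformly and fill it with $n$ walkers conditioned to be good. Fill all other entries with independent stationary walkers. Relative to a fully independent array, the resulting array has density $z/p$, where $z$ is the fraction of its transversals that are good. Hence $z\ge p/2$ with probability at least $1/2$.

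The fraction of transversals that share at least $n/8$ entries with $\sigma$ is at most
\[
2^nL^{-n/8}=2048^{-n}<p/2.
\]
So, when $z\ge p/2$, some good transversal shares fewer than $n/8$ entries with $\sigma$. Deleting the shared entries leaves a matching of size at least $n/8$ among the entries outside $\sigma$. These entries are $n(L-1)$ independent stationary walkers. Thus $\Ex\nu_{Ln}(t)\ge n/16$, contrary to the hypothesis.
\qed

\section{Variance Lemma}\label{app:var}

\noindent{\em Proof of Lemma \ref{lem:var}.}
Let $Z_a(u)$ be the conditional expectation of $Z_a$ given all rings and coins up to time $u$. Each group evolves autonomously, so this martingale depends only on $u$ and on the history of group $a$. It jumps only when an edge incident to a particle of that group rings. As a martingale of a Poisson filtration, it has no continuous martingale part, so its variance is the expected sum of its squared jumps. The same holds for $\sum_aZ_a(u)$. A ring affects at most two groups, and the claim follows from $(x+y)^2\le2x^2+2y^2$.
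\qed

\end{document}
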